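\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\bks}{\textsc{bks}}
\newcommand{\spq}{\textsc{spq}}
\newcommand{\tpq}{\textsc{tpq}}

\begin{document}

\title{Truthful Prioritization in Multi-Hop Networks:\\
Optimal Efficiency for Small Flows with Diminishing Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to prioritize traffic in an arbitrary network when each user has
a private value per byte and a hidden demand that reacts to past service.
Strict priority supports truthful bidding, but on routes of length $k$ it can
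lose a factor $k$ in welfare. We give a mechanism that is truthful in
expectation for all the natural demand models of Shnayder, Parkes, Kawadia and
Hoon, provided that routers are trusted and users send their traffic as it
arises. Suppose also that demand does not grow with past service, and that link
capacities exceed each user's peak load by a factor of order
$\eps^{-3}\log(k/\eps)$. Then the mechanism obtains a $1-1/e-\eps$ fraction of
the offline optimum, with no prior and no bound on values. No online scheduler
can guarantee more than $1-1/e$, even on one link with known values. Under the
same conditions, one variant obtains $1-\eps$ for memoryless demand. A
pay-your-bid variant gives up truthfulness, never rewards fake or delayed
traffic, and keeps the $1-1/e-\eps$ guarantee in equilibria without overbidding
or traffic manipulation.
\end{abstract}

\tableofcontents

\section{Introduction}

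Shared bandwidth seldom ends at one router. Traffic in a mesh of user devices,
or in a provider's network, crosses several links and meets different
competitors on each. Users also react to the service they get: a download that
is held back now returns later. Shenker et al.~\cite{SCEH} named both features
as obstacles to pricing congestion by auction, as proposed by MacKie-Mason and
Varian~\cite{MV}.

Shnayder, Parkes, Kawadia and Hoon~\cite{SPKH} dealt with reactive demand on a
single router. They identified a class of \emph{natural} demand models for
which strict priority is monotone: a higher bid never yields fewer bytes. The
payment scheme of Babaioff, Kleinberg and Slivkins~\cite{BKS} (\bks{}) then
makes bidding truthful, although the router never learns what would have
happened at another bid. Their argument rests on \emph{isolation}: a user cannot
influence those who are served before her.

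In a network, isolation appears to conflict with efficiency. Strict priority
lets one long flow displace many short flows of nearly the same value. An
efficient scheduler has to weigh these flows against one another. But then a
user's bid changes her competitors' backlogs, which come back to affect her,
and monotonicity fails.

We show that the conflict disappears when individual flows are small compared
with the links. Our mechanism is truthful in expectation for every network and
all natural demand (Theorem~\ref{thm:truthful}). Here, as in all our
truthfulness results, values are linear, routers are trusted, and users send
their traffic as it arises. For efficiency we also need demand to be
\emph{diminishing}, meaning that past service never increases it. This covers
constant, time-varying and buffered demand. If routes have length at most $k$,
and capacities exceed each user's peak load by a factor of order
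$\eps^{-3}\log(k/\eps)$, then the expected welfare is at least $1-1/e-\eps$ times
that of the best schedule chosen with knowledge of all demand
(Theorem~\ref{thm:main}). The capacity requirement does not depend on the number
of users, the number of links, the horizon or the range of values. The constant
$1-1/e$ is the best possible even on one link and without incentives
(Theorem~\ref{thm:upper}). In this regime, therefore, neither private values nor
multiple hops worsen the optimal guarantee.

The main idea is to place the users in a random order once, and to keep that
order forever. In every epoch each link learns a congestion toll as it passes
along the order. Tolls depend only on earlier users, which gives isolation. The
difficulty is that a user's backlog comes to depend on her position, so that
after the first epoch the demands are no longer in random order. We avoid any
distributional claim about them. The tolls are backed by served traffic for
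\emph{every} sequence of demands, and randomness is used only to spread the
fixed optimal schedule along the order. A second ingredient, strict priority
between widely spaced bands of bids, removes all dependence on the range of
values while preserving monotonicity. Finally, a single random perturbation of
each bid both hedges against unknown future demand and supplies the payments.

The same analysis gives $1-\eps$ for small flows with memoryless demand
(Theorem~\ref{thm:memoryless}), which truthful mechanisms cannot achieve for
large flows (Theorem~\ref{thm:large}). For natural, diminishing flows of any size
on fixed routes it gives $\Omega(1/\log 2k)$. It also bounds the equilibrium
welfare of a pay-your-bid version, in which users are free to pad or delay their
traffic (Theorem~\ref{thm:pyb}).

\subsection{Related work}

The closest work is~\cite{SPKH}, from which we take the demand model and the
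use of isolation. It treats one router and proves efficiency of strict priority
for memoryless demand. It also studies untrusted sellers, which we do not.
Godfrey et al.~\cite{GSZZ} use a related separation between flows to study
incentives in congestion control. Johari and Tsitsiklis~\cite{JT} bound the
equilibrium loss of a network auction with static demand. We know of no earlier
truthful constant-factor guarantee for general networks with hidden, reactive
demand.

The perturbation we apply to bids is that of Aggarwal et al.~\cite{AGKM} for
vertex-weighted online matching, which extends Karp, Vazirani and
Vazirani~\cite{KVV}. Splitting welfare into revenue and utility follows Devanur
et al.~\cite{DJK} and Eden et al.~\cite{EFFS}. The same distribution appears in
the analysis of first-price auctions by Syrgkanis and Tardos~\cite{ST}. Feldman
et al.~\cite{FFLMR} study when the ratio $1-1/e$ for matching survives
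incentives. Beyond matching, hidden demand is troublesome even without
incentives. For AdWords with unknown budgets, Udwani~\cite{Udwani} obtains
$0.522$, and Liang et al.~\cite{LTXZZ} show that perturbed greedy algorithms
fall short of $1-1/e$. We do not settle that problem, because an advertiser who
takes a whole query is not small in our sense.

Exponential link tolls are due to Awerbuch, Azar and Plotkin~\cite{AAP}, and
virtual queues are familiar in congestion control~\cite{KS}. Packing problems
with large capacities can be solved nearly optimally when requests arrive in
random order~\cite{AWY,KRTV}, including by multiplicative updates of
prices~\cite{AD,GM}. Sequential processing has been used to make such
algorithms truthful~\cite{KRTV,HZ}. Our tolls adapt these methods. In that
literature a request is fixed in advance and is revealed in full at its turn.
Here it unfolds over time, in response to the algorithm's own decisions, and is
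never revealed in full.

\section{Model}

{\bf Time and value:} There are $n$ buyers and epochs $t=1,\dots,T$. The
mechanism need not know $n$ or $T$. Buyer $i$ is risk neutral and has a private
value $v_i\ge0$ per byte. She submits one bid $b_i\ge0$ before she first has
demand. Her utility is the value of her bytes minus her payment.

{\bf Routing:} There is a finite set of links, and link $\ell$ has capacity
$c_{\ell,t}>0$ in epoch $t$. In that epoch buyer $i$ has a finite set $R_{i,t}$
of routes. A \emph{route} is a nonzero vector $a$, where $a_\ell$ is the
capacity of link $\ell$ used by one byte. We assume
\[
a_\ell\in\{0\}\cup[1,\infty)\qquad\text{and}\qquad\sum_\ell a_\ell\le k
\]
for a known $k\ge1$, and write $\ell\in a$ when $a_\ell>0$. A path of at most $k$
hops is the basic case. Other coefficients can express poor radio channels or
interference. Capacities and routes are revealed at the start of each epoch.
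Routers follow the protocol.

{\bf Demand:} If buyer $i$ has sent $x$ bytes before epoch $t$, she wants to
send $d_i(t,x)\ge0$ bytes in that epoch. The functions $d_i$ are unknown to the
mechanism. The whole instance is fixed independently of the mechanism's coins.
Our guarantees hold instance by instance, so they also apply to stochastic
demand.

\begin{definition}
Demand $d_i$ is \emph{natural}~\cite{SPKH} if $x+\min(c,d_i(t,x))$ is
nondecreasing in $x$ for all $t$ and all $c\ge0$. It is \emph{diminishing} if
$d_i(t,x)$ is nonincreasing in $x$, and \emph{memoryless} if it does not depend
on $x$.
\end{definition}

Memoryless demand is natural and diminishing. So is buffered demand
$\min\{p(t),(q(t)-x)^+\}$, where $q(t)$ is the data generated so far and $p(t)$
is a peak rate that may drop to zero without warning. An impatient buyer, who
leaves unless she has received enough service, is natural but not diminishing.

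{\bf Transport:} Within an epoch the scheduler offers capacity to the buyers in
turn, and sees how much each one sends. A \emph{greedy} buyer sends the smaller
of her offer and her demand. Buyers are greedy except in
Section~\ref{sec:pyb}. Our negative results hold even if the scheduler sees all
current demands before making any offer.

{\bf Efficiency:} A schedule sends $y_{i,t,a}\ge0$ bytes of buyer $i$ on route
$a\in R_{i,t}$ in epoch $t$. Write $y_{i,t}=\sum_a y_{i,t,a}$. The schedule is
feasible if
\[
y_{i,t}\le d_i\Big(t,\sum_{s<t}y_{i,s}\Big)
\qquad\text{and}\qquad
\sum_{i,a}a_\ell\,y_{i,t,a}\le c_{\ell,t}
\]
for all $i,t,\ell$. Its welfare is $\sum_{i,t}v_iy_{i,t}$, and $\OPT$ is the
supremum of welfare over feasible schedules. For $B\ge1$, define the
\emph{rate cap}
\[
r_{i,t}=\frac1B\,\min_{a\in R_{i,t}}\ \min_{\ell\in a}\frac{c_{\ell,t}}{a_\ell},
\]
with $r_{i,t}=0$ if there is no route. A buyer who respects her cap uses at most
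a $1/B$ fraction of any link. Let $\OPT_B$ be the optimum under the added
constraints $y_{i,t}\le r_{i,t}$. Buyers are \emph{$B$-small} if
$d_i(t,x)\le r_{i,t}$ whenever they have a route. In that case $\OPT_B=\OPT$.

\section{Prioritization and Payments}

We first show how the two obvious schedulers fail, and then define ours.

\subsection{Strict priority}

Strict priority queueing (\spq{}) serves buyers in decreasing order of bid,
giving each as much of the remaining capacity as she can use.

\smallskip
{\bf Example 1.} \emph{Take a line of $k$ links, each of integer capacity $B$.
There are $B$ buyers of value $1+\delta$ who use the whole line, and for each
link there are $B$ buyers of value $1$ who use only that link. Every demand is
one byte. \spq{} has welfare $B(1+\delta)$, while $\OPT\ge kB$. Increasing $B$
does not help.}

\subsection{Per-epoch optimization}

The alternative is to maximize the total bid value of the traffic in each
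epoch. This is not monotone.

\smallskip
{\bf Example 2.} \emph{There are two links of capacity $1$ and three epochs.
Buyer 1 uses both links and has demand $1$ in every epoch. Buyers 2 and 3 bid
$4$, use the first and second link respectively, and have demand $1$ in epoch 1.
Buyer 2 returns in epoch 2, and buyer 3 in epoch 3, with demand
$D(x)=\min\{0.8,(0.9-x)^+\}$. In each of these two epochs, a one-time buyer with
bid $6$ and demand $1$ appears on the other link. All demands are natural and
diminishing.}

\emph{If buyer 1 bids $7$, she loses epoch 1. This exhausts buyers 2 and 3, so she
wins both later epochs and sends $2$ bytes. If she bids $9$, she wins epoch 1. In
each later epoch the scheduler then chooses her share $y$ to maximize
$9y+4\min(0.8,1-y)+6(1-y)$, which gives $y=0.2$. She sends only $1.4$ bytes.}

\subsection{Tolled priority queueing}

Fix $0<\eps\le1/20$, and set
\[
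K=\ln\frac{k}{\eps^3},\qquad W=e^{K/\eps},\qquad \eta=\frac{2K}{\eps^2},\qquad
B=\frac{3K}{\eps^3},\qquad \sigma=1-4\eps .
\]
This value of $B$ is used in all our positive results. The parameters satisfy
\begin{equation}\label{eq:params}
1/B\le\eps^2,\qquad e^{\eta/B}\le1+\eps,\qquad e^{\eta\eps}-1=W^2-1\ge kW .
\end{equation}
The scheduler takes as input a \emph{score} $w_i\ge0$ for each buyer. A buyer
with score zero is never served.

\begin{definition}[\tpq{} scheduler]\leavevmode\normalfont
\begin{enumerate}
\item Draw $\xi$ uniformly from $[0,1]$. For each integer $j$ let
$m_j=W^{j+\xi}$, and call $[m_j,m_{j+1})$ \emph{band} $j$. A buyer belongs to the
band that contains her score.
\item On arrival, buyer $i$ receives an independent uniform \emph{position}
$u_i\in[0,1]$, which she keeps. Buyers are ordered by decreasing band, and within
a band by increasing position.
\item In each epoch $t$, process the buyers in this order, as follows.
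\begin{enumerate}
\item Link $\ell$ is \emph{closed} to band $j$ if higher bands have together
used at least $\eps c_{\ell,t}$ of it in this epoch. A route is \emph{open} to
band $j$ if none of its links is closed to band $j$.
\item Band $j$ has a \emph{bucket} on each link, empty at position $0$. As the
position moves from $0$ to $1$, the bucket drains at rate $\sigma$ whenever it is
nonempty. At the position of each buyer in the band, it rises by the fraction of
$c_{\ell,t}$ that she uses. Let $Q_{j,\ell,t}(u)$ be its level at position $u$,
before any rise there. The \emph{toll} at $u$ is
\[
\lambda_{j,\ell,t}(u)=g_j\big(Q_{j,\ell,t}(u)\big),\qquad\text{where}\quad
g_j(Q)=\frac{m_j}{k}\Big(e^{\eta(Q-\eps)^+}-1\Big).
\]
\item For buyer $i$ in band $j$, route $a$ has toll
$\sum_\ell a_\ell\lambda_{j,\ell,t}(u_i)$. She is \emph{admitted} if one of her open
routes has toll at most $w_i$. She is then offered $r_{i,t}$ bytes on her
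cheapest open route, with ties broken by a fixed rule. Otherwise she is offered
nothing.
\end{enumerate}
\end{enumerate}
\end{definition}

The buckets run along positions, and start afresh in every epoch. Tolls only
decide admission; nobody pays them.

\begin{lemma}[feasibility]
\tpq{} never exceeds the capacity of a link.
\end{lemma}
\begin{proof}
Fix a link $\ell$ and an epoch. Suppose buyer $i$ of band $j$ is admitted on a
route through $\ell$ when the bucket has level $Q$. Since $a_\ell\ge1$, we have
$g_j(Q)\le w_i<Wm_j\le g_j(2\eps)$ by~\eqref{eq:params}. So $Q<2\eps$, and the
bucket never exceeds $2\eps+1/B\le3\eps$. It drains at most $\sigma$ in total, so
each band uses at most a fraction $\sigma+3\eps=1-\eps$ of the link. The link is
not closed to the lowest band that uses it, so all other bands together use a
fraction less than $\eps$.
\end{proof}

It remains to specify scores and payments. Write $\gamma=1-1/e$.

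\begin{definition}[\tpq{} mechanism]\label{def:mech}\normalfont
For each buyer draw $\rho_i\in(0,\gamma]$ independently, with density
$1/(1-\rho)$. Run the \tpq{} scheduler on the scores $w_i=\rho_ib_i$. If buyer $i$
sends $x_i$ bytes in total, charge her
\[
b_ix_i\big(1-h(\rho_i)\big),\qquad\text{where}\quad
h(\rho)=(1-\rho)\ln\frac{(e-1)(1-\rho)}{\rho}.
\]
\end{definition}

As in \bks{}, the term involving $h$ is a rebate, and the net payment can be
negative.

\section{Buyer incentives}

A mechanism is \emph{truthful in expectation} if, for every instance and all
bids of the others, bidding $v_i$ maximizes buyer $i$'s expected utility over the
mechanism's coins. We establish this through isolation and monotonicity.

\begin{lemma}[isolation]\label{lem:isolation}
Fix $\xi$ and the positions, and suppose that each buyer's traffic depends on the
run only through her own offers.
\begin{enumerate}
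\item[(a)] The buyers in any initial segment of the order are served exactly as
if all other buyers were absent.
\item[(b)] The set of epochs in which buyer $i$ is admitted does not depend on
her traffic, and can only grow when her score increases.
\end{enumerate}
\end{lemma}
\begin{proof}
An offer depends only on the traffic of earlier buyers in the same epoch, and the
order is the same in all epochs. Part (a) follows by induction on epochs and,
within an epoch, along the order.

By (a), whatever $i$'s score, her predecessors behave as they do in the run
without $i$. So the closures and tolls that she meets can be read from that one
run, and do not depend on her traffic. Suppose she is admitted on route $a$ with
score $w$ in band $j$, and let $w'>w$. If $w'$ is also in band $j$, the closures and
tolls are unchanged, so she is again admitted. Otherwise $w'$ is in a band
$j'>j$. Since $a$ is open to band $j$, the bands above $j$ together use less than
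an $\eps$ fraction of each link of $a$. These bands include $j'$ and all bands
above it. Hence $a$ is open to band $j'$, and the buckets of band $j'$ along $a$
stay below $\eps$. The toll of $a$ is then zero, and she is admitted.
\end{proof}

The next lemma concerns a single buyer, so we omit her index. Part (a) is due to
Shnayder et al.~\cite{SPKH}.

\begin{lemma}[monotonicity]\label{lem:consume}
Let a buyer with natural demand be offered capacities $o_1,\dots,o_T$.
\begin{enumerate}
\item[(a)] Among all ways of sending that respect her offers and her demand,
greedy sending maximizes her cumulative traffic at every epoch. In particular,
her greedy cumulative traffic is nondecreasing in the offers.
\item[(b)] If her demand is also diminishing, and $(y_t)$ respects her demand,
then her greedy total is at least $\sum_t\min(o_t,y_t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x_t$ and $x'_t$ be cumulative traffic under greedy sending and under another
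way of sending. If $x_{t-1}\ge x'_{t-1}$, then
\[
x_t=x_{t-1}+\min(o_t,d(t,x_{t-1}))\ge x'_{t-1}+\min(o_t,d(t,x'_{t-1}))\ge x'_t .
\]
This proves (a), since greedy sending under smaller offers is one of the
alternatives. For (b), sending $\min(o_t,y_t)$ in each epoch keeps cumulative
traffic below that of $y$, and so keeps demand at least as high. It therefore
respects both the offers and the demand, and (a) applies.
\end{proof}

Write $x_i(z,w_{-i})$ for buyer $i$'s total traffic when her score is $z$ and the
other scores are $w_{-i}$. For natural demand, the two lemmas show that this is
nondecreasing in $z$, for every $\xi$ and all positions.

\begin{theorem}\label{thm:truthful}
For greedy buyers with natural demand, the \tpq{} mechanism is truthful in
expectation on every network. A truthful buyer never has negative utility.
\end{theorem}
\begin{proof}
Fix the other bids and all coins except $\rho_i$, and let $A(z)=x_i(z,w_{-i})$.
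With bid $b>0$, the score has density $1/(b-z)$ on $(0,\gamma b]$. The expected
traffic is
\[
\bar x(b)=\E A(\rho_ib)=\int_0^{\gamma b}\frac{A(z)}{b-z}\,dz ,
\]
and the first expression shows that $\bar x$ is nondecreasing. Using
$1/\gamma-1=1/(e-1)$ and exchanging integrals,
\[
\int_0^b\bar x(s)\,ds
=\int_0^{\gamma b}A(z)\int_{z/\gamma}^b\frac{ds}{s-z}\,dz
=\int_0^{\gamma b}A(z)\ln\frac{(e-1)(b-z)}{z}\,dz
=\E\big[b\,h(\rho_i)A(\rho_ib)\big].
\]
So the expected payment is $b\bar x(b)-\int_0^b\bar x$, which is Myerson's
payment~\cite{Myerson}. The expected utility is
$(v_i-b)\bar x(b)+\int_0^b\bar x$. By monotonicity this is at most
$\int_0^{v_i}\bar x$, with equality at $b=v_i$. A bid of zero has utility zero.
Finally, $h\ge0$ on $(0,\gamma]$, so no buyer pays more than her bid per byte.
\end{proof}

\section{Efficiency}

We first show that the tolls standing in the way of any fixed schedule are paid
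for, approximately, by the traffic that \tpq{} serves. This part uses no
assumption on demand. We then apply it to each demand class.

\subsection{Bounding the tolls}

Fix scores with $0\le w_i\le v_i$ for all $i$, and consider the run of the
scheduler on these scores. Expectations are over $\xi$ and the positions. Let
$S=\sum_iw_ix_i$, and let $P$ be the sum, over all bytes sent, of the toll of the
route used. The admission rule gives $P\le S$.

\begin{lemma}[buckets]\label{lem:bucket}
In every run,
\[
\sigma\sum_{j,\ell,t}c_{\ell,t}\int_0^1\lambda_{j,\ell,t}(u)\,du\le(1+\eps)P+\eps S .
\]
\end{lemma}
\begin{proof}
Fix one bucket of band $j$, and let $\Phi(Q)=\int_0^Qg_j$. This potential starts at
zero and is never negative. Between buyers it falls at rate $\sigma g_j(Q)$; this
also holds for an empty bucket, since $g_j(0)=0$. A buyer who finds level $Q$ and
uses a fraction $f\le1/B$ of the link raises it by at most
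\[
f\,g_j(Q+1/B)\le f\big((1+\eps)g_j(Q)+\eps m_j/k\big),
\]
by~\eqref{eq:params}. The total fall is at most the total rise. Multiply by
$c_{\ell,t}$ and sum over all buckets. A buyer $i$ who sends $y$ bytes on route $a$
has $fc_{\ell,t}=a_\ell y$. Her first terms therefore sum to $(1+\eps)y$ times her
toll, and her second terms sum to at most $\eps m_jy\le\eps w_iy$.
\end{proof}

Now fix a feasible schedule $y^*$ that respects the rate caps, with welfare $V^*$.
It does not depend on the coins, and we may assume that it serves only buyers of
positive value. For such a buyer let $j(i)$ be the band containing $v_i$. Let $G_i$
be the event that the whole interval $[\eps v_i,\,kv_i/\eps^2]$ lies in that band.
Define
\[
\pi_{i,t,a}=
\begin{cases}
\min\Big\{v_i,\ \sum_\ell a_\ell\lambda_{j(i),\ell,t}(u_i)\Big\}
&\text{if $G_i$ holds and $a$ is open to band $j(i)$ in epoch $t$,}\\
v_i&\text{otherwise.}
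\end{cases}
\]
Because $w_i\le v_i$, buyer $i$ does not herself come before position $u_i$ of band
$j(i)$. By Lemma~\ref{lem:isolation}(a), the closures and tolls in this definition
are those she would meet with any score in band $j(i)$. In particular,
$\pi_{i,t,a}$ does not depend on $w_i$.

\begin{lemma}[covering]\label{lem:cover}
$\displaystyle \E\sum_{i,t,a}y^*_{i,t,a}\,\pi_{i,t,a}\le\E P+12\eps\,\E S+3\eps V^*$.
\end{lemma}
\begin{proof}
Let $f^*_{i,\ell,t}=\sum_aa_\ell y^*_{i,t,a}/c_{\ell,t}$ be the fraction of link
$\ell$ that $y^*$ gives to $i$ in epoch $t$. Then $f^*_{i,\ell,t}\le1/B$ and
$\sum_if^*_{i,\ell,t}\le1$. Let $F_{\ell,t}(u)$ be the event that
\[
u\le1-\eps\qquad\text{and}\qquad
\sum_{i:\,u_i\ge u}f^*_{i,\ell,t}\le(1+2\eps)(1-u).
\]
By the definition of $\pi$,
\begin{align*}
\pi_{i,t,a}\le{}& v_i\,\one[G_i\text{ fails}]
+v_i\,\one[G_i\text{ holds and $a$ is not open to band $j(i)$}]\\
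&+v_i\,\one[F_{\ell,t}(u_i)\text{ fails for some }\ell\in a]
+\sum_\ell a_\ell\lambda_{j(i),\ell,t}(u_i)\,\one[F_{\ell,t}(u_i)].
\end{align*}
We multiply by $y^*_{i,t,a}$, sum, and bound the four terms in turn.

\emph{Band boundaries.} The interval defining $G_i$ has logarithmic length $K$.
The bands have logarithmic length $K/\eps$ and a uniform shift. So $G_i$ fails with
probability $\eps$, and the first term contributes $\eps V^*$.

\emph{Closed links.} Let $S_{\ell,t}$ be the sum, over buyers, of score times
capacity used on link $\ell$ in epoch $t$. Then $\sum_{\ell,t}S_{\ell,t}\le kS$.
Suppose $G_i$ holds and $\ell$ is closed to band $j(i)$. Buyers with scores above
$kv_i/\eps^2$ then use at least $\eps c_{\ell,t}$ of the link, so
\[
v_i\le\frac{\eps S_{\ell,t}}{k\,c_{\ell,t}} .
\]
The schedule $y^*$ sends at most $c_{\ell,t}$ bytes through $\ell$ in epoch $t$.
Charging each affected byte to one closed link of its route, the second term
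contributes at most $\sum_{\ell,t}\eps S_{\ell,t}/k\le\eps S$.

\emph{Uneven positions.} We have $u_i>1-\eps$ with probability $\eps$. Condition
instead on $u_i=u\le1-\eps$. Buyer $i$ adds at most $1/B\le\eps(1-u)$ to the sum in
$F_{\ell,t}(u)$. The other buyers add independent amounts in $[0,1/B]$, with total
mean at most $1-u$. By the Chernoff bound, their sum exceeds $(1+\eps)(1-u)$ with
probability at most
\[
\exp\big(-\eps^2(1-u)B/3\big)\le e^{-K}\le\eps/k .
\]
A route has at most $k$ links, so the third term contributes at most $2\eps V^*$.

\emph{Tolls.} The fourth term contributes
\begin{equation}\label{eq:tolls}
\sum_{\ell,t}c_{\ell,t}\sum_if^*_{i,\ell,t}\,
\E\Big[\lambda_{j(i),\ell,t}(u_i)\,\one[F_{\ell,t}(u_i)]\Big].
\end{equation}
Fix $\ell$ and $t$ and drop them from the notation. Condition on $\xi$ and on all
positions except $u_i$. For a given $u$, we claim that
$\lambda_{j(i)}(u)\one[F(u)]$ takes the same value $H(u)$ for every $u_i\in[u,1]$.
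Indeed, $\lambda_{j(i)}(u)$ is determined by the buyers in bands above $j(i)$ and
those in band $j(i)$ with positions below $u$. They form an initial segment that
does not contain $i$, so Lemma~\ref{lem:isolation}(a) applies. The event $F(u)$
depends on $u_i$ only through whether $u_i\ge u$. Averaging over $u_i$ now gives
\[
\E\big[\lambda_{j(i)}(u_i)\one[F(u_i)]\big]=\int_0^1H(u)\,du
=\int_0^1\E\Big[\lambda_{j(i)}(u)\,\one[F(u)]\,\frac{\one[u_i\ge u]}{1-u}\Big]du .
\]
Remove the conditioning, bound $\lambda_{j(i)}(u)$ by $\sum_j\lambda_j(u)$, multiply
by $f^*_i$, and sum over $i$. On $F(u)$ we have
$\sum_if^*_i\one[u_i\ge u]/(1-u)\le1+2\eps$. By Lemma~\ref{lem:bucket},
\eqref{eq:tolls} is therefore at most
\[
(1+2\eps)\,\E\sum_{j,\ell,t}c_{\ell,t}\int_0^1\lambda_{j,\ell,t}(u)\,du
\le\frac{1+2\eps}{1-4\eps}\,\E\big[(1+\eps)P+\eps S\big]\le\E P+11\eps\,\E S .
\]
The last step uses $P\le S$ and $(1+2\eps)^2/(1-4\eps)\le1+11\eps$ for
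$\eps\le1/20$. Adding the four bounds proves the lemma.
\end{proof}

\subsection{Diminishing demand}

A buyer with natural, diminishing demand sends at least as many bytes as $y^*$
gives her in the epochs where she is admitted. This turns the bound on tolls into
a bound on traffic.

\begin{lemma}\label{lem:smooth}
If all demands are natural and diminishing, then for any scores with
$0\le w_i\le v_i$,
\[
\sum_i\E\int_0^{\gamma v_i}x_i(z,w_{-i})\,dz\ \ge\ (\gamma-4\eps)\OPT_B-(1+12\eps)\,\E S .
\]
\end{lemma}
\begin{proof}
Let $z\in[\eps v_i,\gamma v_i]$ and suppose $\pi_{i,t,a}\le z$. Then
$\pi_{i,t,a}<v_i$, so $G_i$ holds, $z$ lies in band $j(i)$, and route $a$ is open with
toll $\pi_{i,t,a}$. With score $z$, buyer $i$ is therefore offered
$r_{i,t}\ge y^*_{i,t}$ in epoch $t$. By Lemma~\ref{lem:consume}(b),
\[
x_i(z,w_{-i})\ge\sum_{t,a}y^*_{i,t,a}\,\one[\pi_{i,t,a}\le z].
\]
Integrating over $z\in[\eps v_i,\gamma v_i]$ gives
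\[
\int_0^{\gamma v_i}x_i(z,w_{-i})\,dz\ge
\sum_{t,a}y^*_{i,t,a}\big((\gamma-\eps)v_i-\pi_{i,t,a}\big).
\]
Sum over $i$, apply Lemma~\ref{lem:cover} with $P\le S$, and take the supremum
over $y^*$.
\end{proof}

\begin{theorem}\label{thm:main}
Let buyers be greedy and truthful, with natural and diminishing demand. On every
network, the \tpq{} mechanism has expected welfare at least
\[
(1-1/e-12\eps)\,\OPT_B,\qquad\text{where } B=3\eps^{-3}\ln(k/\eps^3).
\]
In particular:
\begin{enumerate}
\item[(a)] If buyers are $B$-small, the expected welfare is at least
$(1-1/e-12\eps)\OPT$.
\item[(b)] If each buyer has at most one route per epoch, then for demands of any
size the choice $\eps=1/20$ gives expected welfare $\Omega(\OPT/\log 2k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $V=\sum_iv_ix_i$, and now take expectations over the scores as well. The score
$w_i$ is independent of all other coins and has density $1/(v_i-z)$ on
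$(0,\gamma v_i]$. Hence
\begin{equation}\label{eq:density}
\E\big[(v_i-w_i)x_i\big]=\E\int_0^{\gamma v_i}x_i(z,w_{-i})\,dz .
\end{equation}
The left sides sum to $\E V-\E S$. Averaging Lemma~\ref{lem:smooth} over the scores
gives $\E V\ge(\gamma-4\eps)\OPT_B-12\eps\,\E S$. Since $S\le V$,
\[
\E V\ge\frac{\gamma-4\eps}{1+12\eps}\,\OPT_B\ge(\gamma-12\eps)\OPT_B .
\]
Part (a) is immediate. For (b), divide any feasible schedule by $B$. The result is
feasible because demand is diminishing, and it respects the rate caps because each
buyer has only one route. So $\OPT_B\ge\OPT/B$, and $\gamma-12/20>0$.
\end{proof}

\subsection{Memoryless demand}

With memoryless demand there is nothing to hedge against, and a rare perturbation
suffices. We use the \bks{} procedure: independently for each buyer, set $w_i=b_i$
with probability $1-\eps$, and otherwise set $w_i=b_iU_i^{1/(1-\eps)}$ with $U_i$
uniform on $[0,1]$. Charge $b_ix_i$, less a rebate of $b_ix_i/\eps$ in the second
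case. Applied to any monotone allocation rule, this procedure is truthful in
expectation~\cite{BKS}.

\begin{theorem}\label{thm:memoryless}
For greedy buyers, the \tpq{} scheduler with the \bks{} procedure is truthful in
expectation for all natural demand. If demand is memoryless, its expected welfare
is at least $(1-16\eps)\OPT_B$.
\end{theorem}
\begin{proof}
Truthfulness follows from Lemmas~\ref{lem:isolation} and~\ref{lem:consume}. Call
the value of a buyer's bytes, minus their tolls, her surplus. Surplus is
nonnegative, and the welfare $V$ is the total surplus plus $P$.

Suppose $w_i=v_i$. If $\min_a\pi_{i,t,a}<v_i$, then $i$ is admitted in epoch $t$ at
that toll, and sends $\min(r_{i,t},d_i(t,0))\ge y^*_{i,t}$ bytes. So her surplus is
at least $\sum_{t,a}y^*_{i,t,a}(v_i-\pi_{i,t,a})$. The event $w_i=v_i$ has probability
$1-\eps$ and is independent of the quantities $\pi_{i,t,a}$. By
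Lemma~\ref{lem:cover},
\[
\E V\ge(1-\eps)V^*-\E\sum_{i,t,a}y^*_{i,t,a}\pi_{i,t,a}+\E P
\ge(1-4\eps)V^*-12\eps\,\E S .
\]
The result follows from $S\le V$ and $(1-4\eps)/(1+12\eps)\ge1-16\eps$.
\end{proof}

\subsection{A single router}

In the setting of~\cite{SPKH} there is one link, and each byte uses one unit of
its capacity $c_t$. There, neither tolls nor small buyers are needed.

\begin{theorem}
On a single router, run \spq{} with the scores and payments of
Definition~\ref{def:mech}. For greedy buyers with natural and diminishing demand,
this is truthful in expectation and has expected welfare at least $(1-1/e)\OPT$.
\end{theorem}
\begin{proof}
\spq{} is monotone~\cite{SPKH}, so the proof of Theorem~\ref{thm:truthful} applies.
Fix the scores, and let $\kappa_t(z)$ be the capacity left in epoch $t$ by buyers
with scores above $z$.

Removing a buyer can only increase $\kappa_t(z)$. To see this, go down the priority
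order. A buyer whose offers all increase has larger cumulative traffic, by
Lemma~\ref{lem:consume}(a). She therefore has smaller demand, and leaves more
capacity in every epoch.

So for almost every $z$, buyer $i$ with score $z$ would be offered at least
$\kappa_t(z)$. For any feasible $y^*$, Lemma~\ref{lem:consume}(b) gives
\[
x_i(z,w_{-i})\ge\sum_t\min\big(\kappa_t(z),y^*_{i,t}\big)\ge\sum_ty^*_{i,t}\,\kappa_t(z)/c_t .
\]
Also $\sum_t\int_0^\infty(c_t-\kappa_t(z))\,dz=S$ and $\sum_iy^*_{i,t}\le c_t$. Hence
$\sum_i\int_0^{\gamma v_i}x_i(z,w_{-i})\,dz\ge\gamma V^*-S$, and
\eqref{eq:density} gives $\E V\ge\gamma V^*$.
\end{proof}

\section{Limits on efficiency}

The constant in Theorem~\ref{thm:main} cannot be improved. The proof is the
standard triangular construction~\cite{KVV,MSVV}, arranged so that buyers are
small.

\begin{theorem}\label{thm:upper}
For every $B\ge1$, no randomized online scheduler guarantees a fraction of $\OPT$
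greater than $1-1/e$ for $B$-small buyers with natural and diminishing demand. This
holds on one link with all values equal to $1$.
\end{theorem}
\begin{proof}
Let the link have integer capacity $N\ge B$. Partition $NT$ buyers uniformly at
random into $T$ groups of size $N$. A buyer in group $s$ has demand $(1-x)^+$ through
epoch $s$, and none afterwards. Serving group $s$ in epoch $s$ gives $\OPT=NT$.

Even if the scheduler is told groups $1,\dots,t-1$ at the start of epoch $t$, each
remaining buyer is equally likely to be in any remaining group. So group $s\ge t$
receives at most $N/(T-t+1)$ bytes in that epoch, in expectation. The expected
fraction of $\OPT$ is at most
\[
\frac1T\sum_{s=1}^T\min\Big\{1,\sum_{t=1}^s\frac1{T-t+1}\Big\}
\ \longrightarrow\ \int_0^1\min\{1,-\ln(1-z)\}\,dz=1-\frac1e
\]
as $T\to\infty$.
\end{proof}

Natural demand alone permits no constant guarantee.

\smallskip
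{\bf Example 3.} \emph{On a link of integer capacity $B$, each of $n$ buyers of
value $1$ wants one byte in epoch 1. One of them, chosen at random, has demand
$\one[x\ge1]$ in every later epoch. At most $B$ buyers can receive a whole byte in
epoch 1. As $T\to\infty$, no scheduler obtains more than $B/n$ of the optimum.}
\smallskip

Some restriction on flow size is also needed to approach full efficiency for
memoryless demand. This obstacle comes from incentives, since per-epoch
optimization is exactly optimal for such demand.

\begin{theorem}\label{thm:large}
There is a $\delta>0$ such that, on two links and with no restriction on flow size,
no mechanism is both truthful in expectation for all natural and diminishing demand
and guaranteed $(1-\delta)\OPT$ for all memoryless demand.
\end{theorem}
\begin{proof}
Suppose such mechanisms exist for a sequence $\delta\to0$. Modify Example 2 in two
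ways, with values equal to bids: take $v_1=7$ and $D\equiv0$, or take $v_1=9$ and
$D\equiv0.8$. Both instances are memoryless. Each has a compact set of feasible
schedules and a unique optimum, computed in the example. So on each instance the
mechanisms' schedules converge in probability to that optimum.

Now run Example 2 itself, with the corresponding bid and the same coins. If the
first-epoch traffic of buyers 2 and 3 is within $0.1$ of the optimum, then all later
demands agree with the memoryless instance, and the two runs coincide. Buyer 1's
expected traffic therefore tends to $2$ at bid $7$ and to $1.4$ at bid $9$. But
truthfulness requires expected traffic to be nondecreasing in the
bid~\cite{Myerson}.
\end{proof}

\section{Payments without rebates}
\label{sec:pyb}

Theorem~\ref{thm:truthful} assumes greedy traffic, and the assumption matters. A
buyer who infers from poor service that her rebate is large can profit by sending
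fake bytes.\footnote{The argument against padding in~\cite{SPKH} does not cover
padding that reacts in this way to the service received, and we do not use it.} We
now let buyers delay traffic and add fake bytes, which have no value and do not
affect demand.

In the \emph{pay-your-bid} version, a buyer's bid is her score $w_i$, and she pays
$w_i$ for every byte she sends. Let the instance be drawn from any distribution with
$\E\,\OPT<\infty$, with arbitrary correlations. Before bidding, each buyer sees her
value and possibly other signals. The instance, signals and bids are independent
of $\xi$ and the positions. During the run she observes only her own demand and
offers.

\begin{theorem}\label{thm:pyb}
Consider pay-your-bid \tpq{} with natural demand.
\begin{enumerate}
\item[(a)] A bid above $v_i$ never gives positive utility. For every bid at most
$v_i$, greedy sending with no fake bytes is optimal in every realization.
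\item[(b)] Suppose demand is also diminishing, and all buyers are greedy and bid at
most their values. If no buyer $i$ can raise her expected utility by more than
$\Delta_i\ge0$ by changing her bidding strategy, then expected welfare is at least
\[
(1-1/e-12\eps)\,\E\,\OPT_B-\sum_i\Delta_i .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
A real byte yields $v_i-w_i$, and a fake byte yields $-w_i$. By
Lemma~\ref{lem:isolation}, buyer $i$'s offers do not depend on her traffic. By
Lemma~\ref{lem:consume}(a), greedy sending maximizes her real bytes. This proves (a).

For (b), buyer $i$ could switch to the random bid $\rho_iv_i$ of
Definition~\ref{def:mech}. Her expected utility would then be the right side
of~\eqref{eq:density}. The actual utilities sum to $V-S$, so Lemma~\ref{lem:smooth}
gives
\[
\E V-\E S+\sum_i\Delta_i\ge(\gamma-4\eps)\,\E\,\OPT_B-(1+12\eps)\,\E S .
\]
The claim follows from $S\le V$, as in Theorem~\ref{thm:main}.
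\end{proof}

Part (b) covers exact and approximate Bayes--Nash equilibria. Its proof needs less:
each buyer need only do as well as she would with one random bid, which requires no
knowledge of the network or of her own future demand.

\section{System implementation issues}

An epoch takes one pass through the buyers. Since bands are processed one after
another, a link only needs to store the load of the higher bands, the load and bucket
level of the current band, and the position of its last update. When the routes are
all paths of at most $k$ hops between two nodes, admission is a hop-limited shortest
path computation. The payment uses only the bid, the number $\rho_i$ and a byte count.

There are two practical limitations. The pass is sequential, so the routers must be
coordinated within an epoch. Also, we have not optimized constants, and the capacity
that our analysis requires is very large for small $\eps$.

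\section{Conclusion}

For small flows with natural, diminishing demand, truthful prioritization on an
arbitrary network approaches the best guarantee available to any online scheduler on a
single link. A permanent random order provides the isolation that strict priority
provides on one router, while leaving room to price congestion on each link.

Several questions remain. For large flows on fixed routes we obtain
$\Omega(1/\log 2k)$, and we do not know whether a constant is possible. We do not know
the best dependence of $B$ on $\eps$. Finally, we have assumed trusted routers. A
router that is paid for its traffic may prefer to ignore the tolls, so extending the
revenue pooling of~\cite{SPKH} to this setting would need a further idea.

\end{document}
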